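# Quantum state learning with reused random bases reduces to classical shadows and power traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many randomized measurement protocols measure exponentially many copies of a state in the same Haar-random basis. Their data involve unitary moments of exponentially high order, and whether a design can take the place of the Haar measure has been decided one estimator at a time. We give an answer that covers all post-processing maps, all testing problems, and all estimation problems with a Hilbert-space error measure. In dimension $d$, suppose that a protocol uses $\mathrm{poly}(d)$ copies and at most $d^{1-\alpha}$ shots per basis, for a fixed $\alpha>0$, and that the states stay away from constant rank. We prove that, up to constant factors, it learns no more than a Gaussian observation of $\rho$ together with $O(1)$ noisy power traces $\operatorname{Tr}\rho^j$. Conversely, shallow classical shadows supply the first ingredient, and approximate unitary designs of constant order supply the second. Every such Haar protocol can therefore be replaced by efficient circuits, at a constant-factor cost in copies and accuracy. When the spectrum is known, reuse gives no advantage and logarithmic-depth Clifford circuits suffice. We also show that the rank condition cannot be removed, and derive a lower bound for nonlinear observables that holds for every estimator.

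## I. Introduction

A randomized measurement protocol samples $N_U$ unitaries, applies each to $N_S$ copies of an unknown $n$-qubit state $\rho$, and measures in the computational basis [1]. A classical algorithm then receives the unitaries and the outcomes. We write $\mathsf H(N_U,N_S)$ for this experiment when the unitaries are Haar random. The choice $N_S=1$ gives classical shadows [2]. Large $N_S$ gives access to nonlinear quantities [3]; for instance, the purity can be estimated with $O(2^{n/2})$ copies [4].

Haar-random unitaries cannot be implemented efficiently, whereas approximate designs of fixed order have logarithmic depth [5]. Cho, Oh, and Kim [6] asked whether such ensembles preserve learning guarantees in general. They constructed an approximate 3-design of error $O(2^{-n})$ that is blind to a Pauli operator. They also proved that a logarithmic-depth two-layer Clifford ensemble $\mathcal E_{2\mathrm L}$ has an unbiased estimator $\hat o$ of every $\operatorname{Tr}(O\rho)$, with

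$$\operatorname{Var}[\hat o]\le C_F\|O\|_2^2,\qquad C_F=O(1).\tag{1}$$

From this bound they derived guarantees for several tasks. For reused bases, they showed that the standard estimator on shallow random circuits misses the Haar variance in the many-shot limit, and they recommended a separate analysis of each task.

Reuse is the main obstacle to a general statement. The record of one basis has a likelihood of degree $N_S$ in $\rho$, and $N_S$ may be exponential in $n$. Moreover, the learner knows the unitary, so it can tell a Haar-random basis from any small circuit. Neither moment matching nor pseudorandomness applies.

We instead identify the information that the Haar experiment contains, and collect that information by other means. The comparison covers the following tasks.

**Definition 1 (Learning task).** A task is a set $\Theta$ of states and a map $y$ from $\Theta$ to a real Hilbert space. An experiment solves it with accuracy $\epsilon>0$ if some post-processing $\hat y$ satisfies $\Pr[\|\hat y-y(\rho)\|>\epsilon]\le1/3$ for every $\rho\in\Theta$.

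No regularity of $\Theta$ or $y$ is assumed. Examples are all real functionals, tomography in Frobenius norm ($y=\rho$), and tomography in Bures distance up to a constant factor ($y=\sqrt\rho$). Testing and identification correspond to orthonormal labels and arbitrarily small $\epsilon$, so a constant-factor loss of accuracy does not affect them.

Throughout, $d=2^n$, $T=N_UN_S$ is the number of copies, and $\lambda=N_S/d$ is the number of shots per outcome. Schatten norms are written $\|\cdot\|_p$, and $\|\cdot\|$ is the Euclidean norm of a vector or tensor. An $\epsilon_{\rm des}$-approximate $t$-design has a $t$-th moment channel between $1-\epsilon_{\rm des}$ and $1+\epsilon_{\rm des}$ times the Haar channel, in the completely positive order.

## II. Results

### A. What is gained by reusing a basis

Observing a vector $x$ *at precision $t$* means receiving $x+g/\sqrt t$, with $g$ standard Gaussian. For Hermitian matrices with the Frobenius inner product, $g$ is a GUE matrix.

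**Definition 2 (Gaussian experiment).** The experiment $\mathsf G_J(T,\lambda)$ independently observes the matrix $\rho$ at precision $T$, and each number $\operatorname{Tr}\rho^j$, $2\le j\le J$, at precision $T\lambda^{j-1}$.

**Theorem 1 (Reuse adds only power traces).** *For every integer $J\ge1$ and $0<\eta<1$, there are constants $C,c>0$ with the following property. Suppose that*

$$T\lambda^J\le c,\tag{2}$$

*and that the eigenvalues $r_1\ge r_2\ge\cdots$ of every state in $\Theta$ satisfy*

$$\sum_{i>12J}r_i\ge\eta.\tag{3}$$

*If $\mathsf H(N_U,N_S)$ solves a task on $\Theta$ with accuracy $\epsilon$, then $\mathsf G_J(CT,\lambda)$ solves it with accuracy $66\epsilon$.*

*For $J=1$, condition (3) can be dropped if $T$ is replaced by $T\log(2T)$ both in (2) and in the conclusion.*

Condition (2) ensures that an outcome is unlikely to occur more than $J$ times in any basis. For large $d$, it holds with constant $J$ whenever $N_S\le d^{1-\alpha}$ and $T\le\mathrm{poly}(d)$. It allows exponentially many collisions of lower order. Condition (3) excludes only states close to constant rank. In particular, it covers any protocol that tolerates a fixed rate of global depolarizing noise, however small, on arbitrary input states.

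The proof has two parts. First, the basis vectors that have not yet been observed remain Haar random given the data. Using this symmetry, we bound the value of one more shot by the value of weak Gaussian observations of products of the $\rho^a$ and $\operatorname{Tr}\rho^a$. Second, we extend estimators to complex matrices and show that the matrix powers and the products are redundant. Only $\rho$ and the scalar traces remain.

Some form of the spectral condition is needed once collisions occur.

**Proposition 1 (Nearly pure states are exceptional).** *There is a testing problem on nearly pure states that $\mathsf H(1,T)$ solves with $T=\Theta(d^{5/8})$, so that $T\lambda^2\to0$, but that $\mathsf G_2(T',\lambda)$ does not solve for any $T'=o(d^{1/12}T)$.*

### B. Replacing Haar-random bases by approximate designs

The converse holds without any condition on the states.

**Theorem 2 (Designs supply the Gaussian experiment).** *There are constants $C,c>0$, depending only on $J$ and $C_F$, with the following property. Let $N_S\le d$. Any task that $\mathsf G_J(T,\lambda)$ solves with accuracy $\epsilon$ is solved with accuracy $66\epsilon$ by two groups of measurements:*

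1. *$CT$ single-shot measurements, drawn from any ensemble satisfying Eq. (1), or from any approximate $3$-design with $\epsilon_{\rm des}\le c/T$;*
2. *if $J\ge2$, $CN_U$ bases with $JN_S$ shots each, drawn from any approximate $2J$-design with $\epsilon_{\rm des}\le c/(1+T\lambda)$.*

*The second group can be omitted if all states in $\Theta$ have the same spectrum.*

Combining the two theorems answers the question of Ref. [6] under (2) and (3).

**Corollary 1 (Replacement for every task).** *Under (2) and (3), any task that $\mathsf H(N_U,N_S)$ solves with accuracy $\epsilon$ is solved with accuracy $O(\epsilon)$ and $O(T)$ copies by every approximate unitary design of order $\max(3,2J)$ and error at most $c'/T$. The constants depend only on $J$ and $\eta$.*

For an ensemble known only to be an approximate 3-design, the scale $1/T$ cannot be relaxed. The ensemble of error $14/d$ constructed in Ref. [6] gives identical data for $I/d$ and $(I+P)/d$, where $P$ is a fixed nonidentity Pauli operator. Haar measurements distinguish these states with $T=O(d)$.

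Corollary 1 is compatible with the variance-floor theorems of Ref. [6]. Those theorems fix the estimator and the number of settings and let $N_S\to\infty$. Here the number of copies is preserved, while the estimator and the allocation of shots may change.

### C. Applications

#### 1. Shallow implementations

In one dimension, $\mathcal E_{2\mathrm L}$ has depth $O(\log n)$ [6], and approximate designs of fixed order have depth $O(\log(n/\epsilon_{\rm des}))$ [5]. Theorems 1 and 2 therefore give the following replacements, each valid for every task.

| Haar protocol | States | Replacement | Copies | 1D depth |
|---|---|---|---|---|
| $N_UN_S^2\log(2T)\le cd$ | arbitrary | $\mathcal E_{2\mathrm L}$ | $O(T\log 2T)$ | $O(\log n)$ |
| Eq. (2) | Eq. (3), common spectrum | $\mathcal E_{2\mathrm L}$ | $O(T)$ | $O(\log n)$ |
| Eq. (2) | Eq. (3) | $\mathcal E_{2\mathrm L}$ and an approximate $2J$-design | $O(T)$ | $O(\log n+\log(1+N_UN_S^2/d))$ |

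The first row includes every protocol with $\mathrm{poly}(n)$ copies. The second includes every task on pure states subject to a known constant rate of global depolarizing noise. There, logarithmic-depth Clifford circuits match Haar bases reused $d^{0.99}$ times.

#### 2. Lower bounds for arbitrary estimators

Theorem 1 reduces lower bounds for multi-shot protocols to Gaussian calculations.

**Corollary 2.** *Fix $\alpha>0$ and a Pauli operator $P\ne I$. If $N_S\le d^{1-\alpha}$ and $\mathsf H(N_U,N_S)$ estimates $\operatorname{Tr}(P\rho^2)$ with accuracy $1/8$ for all states, then $T=\Omega(d)$.*

Random unitaries adapted to $P$ solve this problem with $O(\sqrt d)$ copies [7]. Thus, in this range of $N_S$, no post-processing of globally randomized data recovers their quadratic advantage.

## III. Discussion

Under (2) and (3), reusing a Haar-random basis improves on classical shadows only through finitely many spectral moments. An ensemble can therefore replace the Haar measure as soon as it satisfies the variance bound (1) and estimates those moments at the Haar rate.

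The results concern the number of copies. Our post-processing need not be efficient, and the replacement uses $O(T)$ measurement settings. The regime $N_S\gtrsim d$ remains open, since our argument needs most outcomes to be unobserved. We also do not treat non-Hilbertian errors such as the trace norm. Finally, Proposition 1 shows that noiseless states of nearly constant rank carry additional information. It would be interesting to determine whether small circuits can always collect it.

## Appendix A: Related work

**Designs and shallow measurements.** The closest work is Ref. [6], from which we take the question and Eq. (1). That bound holds for even block size $k\ge8$ dividing $n$ with $k2^{k/2}=\Omega(n)$. Other values of $n$ can be padded with $O(\log n)$ qubits. Fisher-information guarantees for designs appear in Refs. [8, 9]. These results concern particular tasks.

**Basis reuse.** The multi-shot variance of linear observables is studied in Refs. [6, 10, 11], and tomography with few settings in Ref. [12]. Estimating $\operatorname{Tr}\rho^j$ from random bases goes back to Ref. [3]. Our collision estimator is of this standard type, and Ref. [4] analyzes the case $j=2$. What is new, to our knowledge, is the converse: under (2) and (3), reuse provides nothing else.

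**Gaussian models.** Gaussian descriptions of Pauli tomography with many repetitions per observable are given in Refs. [13, 14]. Our comparison holds at fixed sample size, including $T\ll d$, where the records are far from Gaussian.

**Methods.** The order used below is a mean-square version of the less-noisy order [15, 16]; see Ref. [17] for quantum channel orders. For $N_S=1$, our interpolation is the known tensorization argument for that order. Deleting observations to restore a symmetry is the idea of the cavity method [18]. The passage to complex matrices uses the Segal–Bargmann isometry [19].

## Appendix B: Preliminaries

Constants $C,c$ may change from line to line and depend only on $J$, $\eta$, and $C_F$.

### 1. Comparison of experiments

Draw $\rho$ from a finitely supported prior on $\Theta$, and let $w(\rho)$ take values in a Euclidean unit ball. For an experiment $\mathsf X$, write $\langle\cdot\rangle$ for the posterior mean and set

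$$\tilde w=w-\langle w\rangle,\qquad \operatorname{Cov}(w,\phi)=\langle\tilde w\otimes\phi\rangle,\qquad v(\mathsf X)=\mathbb E\|\langle w\rangle\|^2.$$

The minimum mean-square error is $\mathbb E\|w\|^2-v(\mathsf X)$. By Cauchy–Schwarz, $\|\operatorname{Cov}(w,\phi)\|^2\le\langle\|\phi\|^2\rangle$.

We write $\mathsf X\succeq_\beta\mathsf Y$ if $v(\mathsf X)\ge v(\mathsf Y)-\beta$ for all such priors and all $w$. The slacks $\beta$ add along chains. If $\mathsf X$ simulates $\mathsf Y$ within total variation $\delta$ for every state, then $\mathsf X\succeq_{4\delta}\mathsf Y$.

**Fact 1 (Derivatives of $v$).** If an experiment includes a $\mathrm{Poisson}(\mu)$ number of shots, then $\partial_\mu v$ is the expected squared change of $\langle w\rangle$ caused by one more shot. If it includes an observation of $\phi(\rho)$ at precision $t$, then $\partial_tv=\mathbb E\|\operatorname{Cov}(w,\phi)\|^2$. Both derivatives are continuous in the parameters.

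The first statement follows by differentiating the Poisson weights and using orthogonality of martingale increments. The second is the Itô isometry applied to the filtering equation [20].

**Lemma 1.** *Suppose that $\mathsf Y$ solves a task with accuracy $\epsilon$ and failure probability $0.01$, that $\mathsf X\succeq_{0.01}\mathsf Y$, and that both experiments are continuous in $\rho$ in total variation. Then $\mathsf X$ solves the task with accuracy $22\epsilon$.*

*Proof.* Choose a finite $\Theta_0\subset\Theta$ such that each $\rho\in\Theta$ is within total variation $0.01$ of some $\rho_0\in\Theta_0$ in both experiments. The estimator for $\mathsf Y$ shows that $\|y(\rho)-y(\rho_0)\|\le2\epsilon$.

Fix a prior on $\Theta_0$. Since the Gaussian kernel is positive definite, there are unit vectors $w(\rho)$ with inner products $\exp(-\|y(\rho)-y(\sigma)\|^2/(20\epsilon)^2)$. If $\sigma$ is sampled from the posterior, the minimum mean-square error equals

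$$\mathbb E\big[1-e^{-\|y(\rho)-y(\sigma)\|^2/(20\epsilon)^2}\big].$$

Under $\mathsf Y$, both $y(\rho)$ and $y(\sigma)$ are within $\epsilon$ of the estimate except with probability $0.02$. Hence this error is at most $0.03$ under $\mathsf Y$, and at most $0.04$ under $\mathsf X$. Outputting $y(\sigma)$ under $\mathsf X$ therefore misses by more than $20\epsilon$ with probability below $0.065$.

This holds for every prior. The minimax theorem gives one rule with failure probability at most $0.07$ on all of $\Theta_0$. On $\Theta$, that rule has accuracy $22\epsilon$ and failure probability at most $0.08$. ∎

A constant number of repetitions reduces failure probability $1/3$ to $0.01$ at accuracy $3\epsilon$: select an output within $2\epsilon$ of a majority of the outputs. Together with Lemma 1, this accounts for the factor $66$.

### 2. Haar integrals

Let $h_p(\sigma)=\operatorname{Tr}(P_{\rm sym}\sigma^{\otimes p})$. For a uniform unit vector $u\in\mathbb C^D$ and $\sigma\succeq0$,

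$$\mathbb E\langle u|\sigma|u\rangle^p=h_p(\sigma)\Big/\binom{D+p-1}{p}\le p!\,(\operatorname{Tr}\sigma/D)^p.\tag{B1}$$

**Lemma 2 (Negative moments).** *If the eigenvalues of $\sigma\succeq0$ beyond the largest $r=12J$ sum to at least $\eta/2$, then $\mathbb E(D\langle u|\sigma|u\rangle)^{-a}\le C$ for $1\le a\le r$.*

*Proof.* Write $u=g/\|g\|$, with $g$ standard complex Gaussian. Since $u$ and $\|g\|$ are independent and $\mathbb E\|g\|^{-2a}\ge D^{-a}$, the expectation is at most

$$\mathbb E\langle g|\sigma|g\rangle^{-a}=\frac1{\Gamma(a)}\int_0^\infty\frac{x^{a-1}\,dx}{\det(I+x\sigma)}.$$

Deleting any $r$ eigenvalues leaves mass at least $\eta/2$. Hence $\det(I+x\sigma)\ge1+(x\eta/2)^{r+1}/(r+1)!$, and the integral is bounded. ∎

A *contraction* $\kappa$ of a tensor of $k$ matrices pairs some row indices with column indices and sums over each pair. The empty pairing is allowed. In particular, $\kappa(\sigma^{\otimes k})$ is a product of tensor factors $\sigma^a$ and scalars $\operatorname{Tr}\sigma^a$, of total degree $k$.

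**Lemma 3.** *Let $\mathcal T\in\mathbb C^p\otimes(\mathbb C^{D\times D})^{\otimes k}$ with $k\le J$ and $D\ge8k$. Let $V\in\mathrm U(D)$ be Haar random. Every entry $e\in\mathbb C^p$ of $D^kV^{\otimes k}\mathcal TV^{\dagger\otimes k}$ satisfies*

$$(\mathbb E\|e\|^4)^{1/2}\le C\sum_\kappa\|\kappa(\mathcal T)\|^2 .$$

*Proof.* The Weingarten formula [21] expresses $D^{-4k}\mathbb E\|e\|^4$ as a sum of at most $(4k)!^2$ terms. Each is a Weingarten coefficient times a complete index pairing of two copies of $\mathcal T$ and two of $\overline{\mathcal T}$. The coefficients are entries of the inverse of a Gram matrix whose eigenvalues are at least $(D-4k)^{4k}$, so they are at most $CD^{-4k}$ in absolute value.

In each term, first carry out the pairings internal to each copy. This leaves four tensors of the form $\kappa(\mathcal T)$ or its conjugate, joined without self-loops. Repeated Cauchy–Schwarz bounds the result by the product of their norms. ∎

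### 3. Gaussian polynomials

Let $g$ be a standard real Gaussian vector and $\zeta$ a standard complex one, with $\mathbb E|\zeta_i|^2=1$. All functions may be vector valued.

**Fact 2 ([19, 22]).**

(a) An $N$-linear form $B$ satisfies $\mathbb E\|B(\zeta,\dots,\zeta)\|^2=N!\,\|\mathrm{Sym}\,B\|^2$.

(b) For a polynomial $F$, observing $x$ at precision $t$ gives an unbiased estimator of $F(x)$ with variance $\mathbb E\|F(x+\zeta/\sqrt t)-F(x)\|^2$. It is obtained by replacing monomials with Hermite polynomials.

(c) If $\|f\|\le1$, then $P(x)=\mathbb Ef(x+g/\sqrt t)$ is entire, and $\|\nabla^\ell P(x)\|^2\le\ell!\,t^\ell$ at every real $x$.

(d) A $d\times d$ matrix $Z$ of independent standard complex Gaussians satisfies $\mathbb E\|Z\|_\infty^{2p}\le(C(d+p))^p$.

## Appendix C: Proof of Theorem 1

For a matrix $X$ and $z=(z_2,\dots,z_J)$, define

$$\Psi(X,z)=\big(1,\ z_2,\dots,z_J,\ X,\ \lambda^{1/2}X^2,\dots,\lambda^{(J-1)/2}X^J\big),\qquad\Phi=\Psi^{\otimes J}.$$

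For a state $\rho$, evaluate these maps at $x_\rho=(\rho,z)$ with $z_j=\lambda^{(j-1)/2}\operatorname{Tr}\rho^j$. Then $\|\Psi(x_\rho)\|^2\le2J$, and $\mathsf G_J(t,\lambda)$ is the observation of $x_\rho$ at precision $t$. Let $\mathsf F(t)$ be the observation of $\Phi(x_\rho)$ at precision $t$. We compare $\mathsf H$ with $\mathsf F$, and then $\mathsf F$ with $\mathsf G_J$.

Condition (2) lets us assume that $\lambda$ is smaller than any required constant. Since $\lambda\ge1/d$, the dimension is then large.

### 1. The value of one more shot

Consider one Haar basis $U$ with a $\mathrm{Poisson}(sd)$ number of shots, where $0<s\le8\lambda$. Put $A=dU\rho U^\dagger$ and $q_b=A_{bb}$. Given $\rho$ and $U$, the outcome counts $\nu_b$ are independent Poisson variables with means $sq_b$. Since $\sum_bq_b=d$, the likelihood is

$$e^{-sd}\prod_b\frac{(sq_b)^{\nu_b}}{\nu_b!}.\tag{C1}$$

By Eq. (B1) and $|A_{ab}|^2\le q_aq_b$, every fixed moment of an entry of $A$ is bounded by a constant.

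**Lemma 4.** *For every prior supported on states satisfying (3), and every $b$,*

$$\mathbb E\frac{\|\operatorname{Cov}(w,q_b)\|^2}{\langle q_b\rangle}\le C\,\mathbb E\|\operatorname{Cov}(w,\Phi)\|^2+C\lambda^J.$$

*Proof.* **Step 1: Empty outcomes.** Call $b$ *empty* if $\nu_b=0$. Let $\Pi$ project onto the span of the vectors $U^\dagger|b\rangle$ with $b$ empty, and set $\rho'=\Pi\rho\Pi$. Let $\mathcal F$ be generated by $\nu$ and the nonempty basis vectors. By Eq. (C1), the posterior is $\mathcal F$-measurable. Given $\mathcal F$, the empty vectors form a Haar-random basis of the range of $\Pi$. Define

$$\Gamma_k=\sum_\kappa\mathbb E\|\operatorname{Cov}(w,\kappa(\rho^{\otimes k}))\|^2,\qquad \Gamma'_k=\sum_\kappa\mathbb E\|\operatorname{Cov}(w,\kappa(\rho'^{\otimes k}))\|^2,$$

with $\Gamma'_0=0$. For $k\le J$, each $\lambda^{(k-1)/2}\kappa(\rho^{\otimes k})$ is a block of $\Phi$, up to index order and a scalar factor at most one. Therefore

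$$\sum_{k=1}^J\lambda^{k-1}\Gamma_k\le C\,\mathbb E\|\operatorname{Cov}(w,\Phi)\|^2.\tag{C2}$$

Call the record *good* if $\sum_b\nu_b\le d/2$ and the posterior gives mass at least $1/2$ to

$$\mathcal R=\{\rho:\operatorname{Tr}\rho(I-\Pi)\le\eta/2\}.$$

Both $d^{-1}\sum_b\nu_b$ and $\operatorname{Tr}\rho(I-\Pi)$ are at most $d^{-1}\sum_b\nu_b(1+q_b)$. The last sum has one term per shot, and these terms have bounded moments by Eq. (B1). The number of shots is independent of $(\rho,U)$, so the $L^{2J}$ norm of this expression is at most $C(sd+1)/d\le C\lambda$. Markov's inequality gives

$$\Pr[\text{not good}]\le C\lambda^{2J}.\tag{C3}$$

Fix a good record, so that $\operatorname{Tr}\Pi\ge d/2$. For each fixed state, the entries of $A$ with empty indices have bounded moments given $\mathcal F$. Compression does not increase any eigenvalue, so $\rho'$ satisfies the hypothesis of Lemma 2 whenever $\rho\in\mathcal R$. For such $\rho$ and empty $b$, we obtain $\mathbb E[q_b^{-a}\mid\mathcal F]\le C$ for $1\le a\le12J$.

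**Step 2: Deleting observations.** Let $m$ be a monomial of degree $1\le k\le J$ in the entries of $A$. Let $B$ be the set of its indices, and $\nu(B)=\sum_{b\in B}\nu_b$. We claim that, for $0\le j\le J-k$,

$$\mathbb E\big[\mathbf 1\{\nu(B)=j\}\|\operatorname{Cov}(w,m)\|^2\big]\le C\lambda^j(\Gamma'_{k+j}+\Gamma'_j)+C\lambda^J.\tag{C4}$$

For $m=q_b$, we claim the same bound with an additional factor $1/\langle q_b\rangle$ inside the expectation.

Write $\nu=\nu^0+\mu$, where $\nu^0$ vanishes on $B$ and $\mu$ is supported on $B$ with sum $j$. There are at most $C$ choices of $\mu$. Set $Q=\prod_bq_b^{\mu_b}$. For the rest of this step, $\langle\cdot\rangle$ and $\tilde w$ refer to the record $(U,\nu^0)$. Equation (C1) gives

$$\Pr[\nu\mid U]\le s^j\langle Q\rangle\Pr[\nu^0\mid U],\qquad \operatorname{Cov}_\nu(w,m)=\frac{\langle\tilde wmQ\rangle}{\langle Q\rangle}-\frac{\langle\tilde wQ\rangle\langle mQ\rangle}{\langle Q\rangle^2}.$$

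The records for which $(U,\nu^0)$ is good therefore contribute at most

$$2s^j\,\mathbb E\left[\mathbf 1\{\text{good},\ B\text{ empty}\}\left(\frac{\|\langle\tilde wmQ\rangle\|^2}{\langle Q\rangle}+\frac{\|\langle\tilde wQ\rangle\|^2\,|\langle mQ\rangle|^2}{\langle Q\rangle^3}\right)\right].\tag{C5}$$

When $m=q_b$, the posterior mean of $q_b$ at $\nu$ is $\langle q_b^{j+1}\rangle/\langle q_b^j\rangle\ge\langle q_b\rangle$. The additional factor is thus at most $1/\langle q_b\rangle$.

Condition on $\mathcal F$. The weights $1/\langle Q\rangle$ and $|\langle mQ\rangle|^2/\langle Q\rangle^3$ have bounded conditional $L^2$ norms, with or without the additional factor. To see this, separate numerator and denominator by Cauchy–Schwarz. In the denominator, restrict the posterior to $\mathcal R$, at the cost of a constant, and apply Jensen's and Hölder's inequalities. This requires negative moments of order at most $12j+4\le12J$, which Step 1 provides.

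The monomials $mQ$ and $Q$ have only empty indices. Apply Lemma 3 on the range of $\Pi$ to $\langle\tilde w\otimes\rho'^{\otimes(k+j)}\rangle$ and to $\langle\tilde w\otimes\rho'^{\otimes j}\rangle$. Conditional Cauchy–Schwarz then bounds (C5) by $C\lambda^j(\Gamma'_{k+j}+\Gamma'_j)$.

For the remaining records, use $\|\operatorname{Cov}_\nu(w,m)\|^2\le\langle|m|^2Q\rangle/\langle Q\rangle$. Their contribution is at most $\mathbb E[\mathbf 1\{\text{not good}\}\langle|m|^2Q\rangle]\le C\lambda^J$, by Cauchy–Schwarz and Eq. (C3). With the additional factor, use instead the general inequality

$$\|\operatorname{Cov}(w,q_b)\|^2/\langle q_b\rangle\le4\langle q_b\rangle.\tag{C6}$$

This proves both forms of Eq. (C4).

Given $\rho$ and $U$, we have $\Pr[\nu(B)\ge r]\le(s\sum_{b\in B}q_b)^r$. The same two crude bounds therefore give

$$\mathbb E\big[\mathbf 1\{\nu(B)>J-k\}\|\operatorname{Cov}(w,m)\|^2\big]\le C\lambda^{J+1-k},\tag{C7}$$

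again with or without the additional factor.

**Step 3: Closing the recursion.** Work in the basis $U$, where $\Pi$ is diagonal. Suppose that $\kappa$ has $p$ pairs. Each of the $d^{2(k-p)}$ entries of $\kappa(\rho^{\otimes k})$ is $d^{-k}$ times a sum of $d^p$ monomials in $A$. Passing to $\rho'$ deletes exactly those monomials that have a nonempty index. By Cauchy–Schwarz,

$$\big\|\operatorname{Cov}\big(w,\kappa(\rho^{\otimes k})-\kappa(\rho'^{\otimes k})\big)\big\|^2\le\frac1{d^{2k-p}}\sum_m\mathbf 1\{\nu(B_m)\ge1\}\|\operatorname{Cov}(w,m)\|^2.$$

Here $B_m$ is the index set of $m$, and the sum has exactly $d^{2k-p}$ terms. Equations (C4) and (C7) now give

$$\Gamma'_k\le2\Gamma_k+C\sum_{j=1}^{J-k}\lambda^j(\Gamma'_{k+j}+\Gamma'_j)+C\lambda^{J+1-k}.\tag{C8}$$

Put $\xi_k=\lambda^{k-1}\Gamma'_k$ and $\xi=\sum_{k=1}^J\xi_k$. Multiplying by $\lambda^{k-1}$,

$$\xi_k\le2\lambda^{k-1}\Gamma_k+C\sum_{l>k}\xi_l+C\lambda\xi+C\lambda^J.$$

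Downward induction from $k=J$ yields $\xi\le C\sum_k\lambda^{k-1}\Gamma_k+C\lambda\xi+C\lambda^J$. For small $\lambda$, the term $C\lambda\xi$ is absorbed on the left.

Finally, apply Eqs. (C4) and (C7) to $m=q_b$ with the additional factor. They bound the left side of the lemma by $C\xi+C\lambda^J$. Equation (C2) completes the proof. ∎

**Lemma 5.** *Under (3), $\mathsf F(CT)\succeq_\beta\mathsf H(N_U,N_S)$ with $\beta=CT\lambda^J+4e^{-2T}$.*

*Proof.* Let $v(s,t)$ refer to the experiment consisting of $\mathsf F(t)$ and $2N_U$ Haar bases, each with $\mathrm{Poisson}(sd)$ shots. One more shot in a given basis has outcome $b$ with probability $\langle q_b\rangle/d$, and then changes $\langle w\rangle$ by $\operatorname{Cov}(w,q_b)/\langle q_b\rangle$.

Apply Lemma 4 to each basis, taking as prior the posterior given all other data. Fact 1 gives

$$\partial_sv\le CN_Ud\,(\partial_tv+\lambda^J),\qquad0<s\le8\lambda.$$

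Since $N_Ud\lambda=T$, integration along a line segment gives $v(8\lambda,0)\le v(0,8CT)+8CT\lambda^J$.

At $s=8\lambda$, a basis receives fewer than $N_S$ shots with probability at most $e^{-4N_S}$. Hence at least $N_U$ bases receive enough shots, except with probability $4^{N_U}e^{-4T}\le e^{-2T}$. On that event, discarding data simulates $\mathsf H(N_U,N_S)$. ∎

### 2. Matrix powers and products are redundant

**Lemma 6.** *For $0<\delta<1$, there is $C'=C'(J,\delta)$ such that $\mathsf G_J(T',\lambda)\succeq_{8\delta}\mathsf F(t)$ whenever $t\ge1$, $\lambda\le1$, and $T'\ge C'(t+\lambda d)$.*

*Proof.* Let $f$ be the posterior mean of $w$ in $\mathsf F(t)$, and set $P(x)=\mathbb Ef(x+g/\sqrt t)$. By Jensen's inequality, the mean-square distance of $P(\Phi(x_\rho))$ from $w$ is at most that of $f$, which is at most one. It therefore suffices to estimate $P(\Phi(x_\rho))$ from $\mathsf G_J(T',\lambda)$ with $L^2$ error $2\delta$, for every state.

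**Step 1: Truncation.** Let $R=(2J)^{J/2}$, so that $\|\Phi(x_\rho)\|\le R$. Let $P_M$ be the Taylor polynomial of $P$ at zero, of degree $M=\lceil6tR^2+\log_2(1/\delta)\rceil$. For real $\|x\|\le R$ and $0\le\ell\le M$, Fact 2(c) gives

$$\frac{\|\nabla^\ell(P-P_M)(x)\|}{\sqrt{\ell!(8t)^\ell}}\le\sum_{i>M}\binom i\ell^{1/2}8^{-i/2}\left(\frac{(8tR^2)^{i-\ell}}{(i-\ell)!}\right)^{1/2}\le2^{-M}e^{4tR^2}\le\delta.$$

Consequently,

$$\|P_M(x)-P(x)\|\le\delta,\qquad\|\nabla^\ell P_M(x)\|\le2\sqrt{\ell!(8t)^\ell}.\tag{C9}$$

We use the unbiased estimator of $P_M(\Phi(x_\rho))$ from Fact 2(b). It remains to bound its variance.

**Step 2: Complex perturbations.** The complex noise is $\zeta=(Z,\zeta_2,\dots,\zeta_J)$, where $Z$ has independent standard complex Gaussian entries. Set $E=\Phi(x_\rho+\zeta/\sqrt{T'})-\Phi(x_\rho)$. We claim that every linear map $L$, with Hilbert–Schmidt norm $\|L\|$, satisfies

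$$\mathbb E\|L(E^{\otimes\ell})\|^2\le\ell!\,(C/T')^\ell\|L\|^2,\qquad1\le\ell\le M,\tag{C10}$$

where $C$ depends only on $J$.

The increment of $\Psi$ is a sum of at most $C$ *letters*. A letter is either $\zeta_j/\sqrt{T'}$, or $\lambda^{(j-1)/2}T'^{-r/2}$ times a matrix product of $r\ge1$ copies of $Z$ and $j-r$ copies of $\rho$. Thus $E^{\otimes\ell}$ is a sum of at most $C^\ell$ tensor products. Each consists of $a$ letters and $J\ell-a$ copies of $\Psi(x_\rho)$, with $\ell\le a\le J\ell$.

Fix one product. Its image under $L$ is $B(\zeta,\dots,\zeta)$ for an $N$-linear form $B$, with $N\le J^2\ell$. Mark one Gaussian factor in each letter, and feed an independent copy $\zeta'$ into the unmarked slots. Full symmetrization has no larger norm than separate symmetrization of the marked and unmarked slots. Fact 2(a) therefore gives

$$\mathbb E\|B(\zeta,\dots,\zeta)\|^2\le\binom Na\,\mathbb E\|B(\zeta^{\otimes a},\zeta'^{\otimes(N-a)})\|^2 .$$

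Given $\zeta'$, a letter of degree $r$ is linear in $\zeta$. Its operator norm between Euclidean spaces is at most $T'^{-1/2}(\sqrt{\lambda/T'}\,\|Z'\|_\infty)^{r-1}$, because $\|\rho\|_\infty\le1$ and $\lambda\le1$. By Facts 2(a) and 2(d), the right side is at most

$$C^\ell\|L\|^2\,\frac{a!}{T'^a}\left(\frac{C\lambda(d+N)}{T'}\right)^{N-a}.$$

For large $C'$, the last factor is at most one and $a\le JM\le T'$. Hence $a!/T'^a\le\ell!/T'^\ell$. Summing the $L^2$ norms of the $C^\ell$ products proves Eq. (C10).

**Step 3: The variance.** Expand $P_M$ around $\Phi(x_\rho)$. By Fact 2(b) and Eqs. (C9) and (C10), the standard deviation of the estimator is at most

$$\sum_{\ell=1}^M\frac{2\sqrt{\ell!(8t)^\ell}\,\sqrt{\ell!(C/T')^\ell}}{\ell!}\le2\sum_{\ell\ge1}(8Ct/T')^{\ell/2}\le\delta$$

for large $C'$. Its bias is at most $\delta$ by Eq. (C9). ∎

### 3. Completion of the proof

Multiply $N_U$ by a constant so that the Haar protocol has accuracy $3\epsilon$ and failure probability $0.01$, and so that $T\ge4$. Since $\lambda d=N_S\le T$, Lemmas 5 and 6 give

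$$\mathsf G_J(CT,\lambda)\succeq_{0.01}\mathsf H(N_U,N_S)$$

when the constant in (2) is small enough. Lemma 1 proves the first assertion.

Now let $J=1$, and drop (3). Define good records with $\eta=1$. Equations (C2), (C3), and (C7) do not use (3). Neither does (C8), which now reads $\Gamma'_1\le2\Gamma_1+C\lambda$. Only the contribution of good records with $b$ empty needs a new bound.

On such a record, put $\sigma=\langle\rho'\rangle$ and $\Delta_i=\langle\tilde w_i\rho'\rangle$. Then $\operatorname{Tr}\sigma\ge1/4$. The left side of (C6) is homogeneous of degree two in the basis vector. Its conditional mean is therefore at most twice its mean over a standard complex Gaussian vector $g$ in the range of $\Pi$. Use (C6) where $\langle g|\sigma|g\rangle<\tau$, for some $0<\tau<1/2$. The conditional mean is then at most

$$8\tau+4\sum_i\mathbb E\frac{\langle g|\Delta_i|g\rangle^2}{\langle g|\sigma|g\rangle+\tau}=8\tau+4\sum_i\int_0^\infty e^{-\tau x}\,\frac{(\operatorname{Tr}K_x\Delta_i)^2+\operatorname{Tr}[(K_x\Delta_i)^2]}{p(x)}\,dx,$$

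where $K_x=(I+x\sigma)^{-1}$ and $p(x)=\det(I+x\sigma)\ge1+x/4$.

Since $\|I-K_x\|_2^2\le\operatorname{Tr}(I-K_x)=xp'/p$, the numerator is at most $2(\operatorname{Tr}\Delta_i)^2+(1+2xp'/p)\|\Delta_i\|_2^2$. Integration by parts gives

$$\int_0^\infty e^{-\tau x}\frac{xp'}{p^2}\,dx\le\int_0^\infty\frac{e^{-\tau x}}p\,dx\le C\log(1/\tau).$$

Lemma 4 thus holds with right side $C\log(1/\tau)(\Gamma_1+\lambda)+C\tau$. Taking $\tau$ to be a small constant multiple of $1/T$ and repeating the remaining argument proves the second assertion. ∎

## Appendix D: Proof of Theorem 2

We write $\varepsilon=\epsilon_{\rm des}$. The design condition preserves the mean of any product of at most $t$ nonnegative factors $\langle b|UMU^\dagger|b\rangle$, $M\succeq0$, within a factor $1\pm\varepsilon$. The indices $b$ and matrices $M$ may differ between factors.

### 1. The matrix observation

**Lemma 7.** *For every prior, one single-shot record increases $v$ by at least $c\|\operatorname{Cov}(w,\rho)\|^2-2\varepsilon$ for an approximate $3$-design. For an ensemble satisfying Eq. (1), the same bound holds with $\varepsilon=0$.*

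*Proof.* Here covariances refer to the prior. The matrix $\Delta_i=\operatorname{Cov}(w_i,\rho)$ is traceless and Hermitian, and $\sum_i\|\Delta_i\|_1^2\le\sum_i\operatorname{Var}w_i\le1$. For any function $f$ of the record and any real $a$, the gain in coordinate $i$ is at least

$$2a\,\mathbb E[\tilde w_if]-a^2\,\mathbb Ef^2.$$

Under Eq. (1), take $f=\hat o$ for $O=\Delta_i$. Then $\mathbb E[\tilde w_if]=\|\Delta_i\|_2^2$ and $\mathbb Ef^2\le(C_F+1)\|\Delta_i\|_2^2$. Choose $a=1/(C_F+1)$.

For a design, take $f=d\langle b|U\Delta_iU^\dagger|b\rangle$. The Haar second and third moments give $\mathbb E[\tilde w_if]=\frac d{d+1}\|\Delta_i\|_2^2$ and $\mathbb Ef^2\le3\|\Delta_i\|_2^2$. Split $\Delta_i$ into positive and negative parts. The design changes these two expectations by at most $2\varepsilon\|\Delta_i\|_1^2$ and $6\varepsilon\|\Delta_i\|_1^2$, respectively. With $a=1/5$, the gain is at least $\|\Delta_i\|_2^2/7-2\varepsilon\|\Delta_i\|_1^2$. Sum over $i$. ∎

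Let $v(\mu,t)$ refer to $\mathrm{Poisson}(\mu)$ records, an observation of $\rho$ at precision $t$, and the trace observations of $\mathsf G_J(T,\lambda)$. Fact 1 and Lemma 7 give $\partial_\mu v\ge c\,\partial_tv-2\varepsilon$, and hence

$$v(T/c,0)\ge v(0,T)-2\varepsilon T/c.\tag{D1}$$

By Markov's inequality, $T/(c\delta)$ records simulate the Poisson sample within total variation $\delta$.

### 2. The trace observations

Fix $2\le j\le J$. For one basis with outcome probabilities $p_b$, let $\hat h_j$ be $d^{-1}\binom{d+j-1}j$ times the fraction of $j$-subsets of the $JN_S$ shots whose outcomes all agree. Then

$$H_U:=\mathbb E[\hat h_j\mid U]=\frac1d\binom{d+j-1}j\sum_bp_b^j .$$

Its Haar mean is $h_j(\rho)\le1$ by Eq. (B1), so the bias is at most $\varepsilon$.

A fraction $O(N_S^{-r})$ of the pairs of subsets overlap in $r\ge1$ shots. For such a pair, both subsets agree with mean probability $\mathbb E\sum_bp_b^{2j-r}\le Cd^{1-2j+r}$. Therefore

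$$\mathbb E\operatorname{Var}[\hat h_j\mid U]\le C\sum_{r=1}^j\frac{d^{r-1}}{N_S^r}\le\frac C{N_S\lambda^{j-1}}.$$

For a Haar basis and $b'\ne b$, the vector $U^\dagger|b'\rangle$ is uniform in the orthogonal complement of $U^\dagger|b\rangle$. Compression decreases $h_j$, so Eq. (B1) gives

$$\mathbb E[p_{b'}^j\mid U^\dagger|b\rangle]\le\Big(1+\frac j{d-1}\Big)\mathbb Ep_{b'}^j.$$

The terms with $b=b'$ contribute $O(1/d)$ to $\mathbb EH_U^2$. Thus the Haar second moment is at most $h_j(\rho)^2+C/d$. Under the $2j$-design condition, it follows that $\operatorname{Var}H_U\le C(1/d+\varepsilon)$. Since $N_S\lambda^{j-1}\le d$, the average of $\hat h_j$ over $K$ bases has mean-square error at most

$$\frac C{KN_S\lambda^{j-1}}+C\varepsilon.$$

Clip these averages to $[0,1]$. By Newton's identities, $\operatorname{Tr}\rho^j$ is a fixed polynomial in $h_2,\dots,h_j$. We obtain estimates $\hat z_j$ of $z_j=\lambda^{(j-1)/2}\operatorname{Tr}\rho^j$ with

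$$T\,\mathbb E\|\hat z-z\|^2\le CN_U/K+CT\lambda\varepsilon .$$

Add Gaussian noise of variance $1/T$ to each $\hat z_j$. The result is within total variation $\sqrt T\,\mathbb E\|\hat z-z\|$ of the trace observations in $\mathsf G_J(T,\lambda)$. This distance is below any prescribed constant when $K=CN_U$ and $\varepsilon\le c/(1+T\lambda)$, for suitable $C$ and $c$. If the spectrum is known, $z$ is known and no measurements are needed.

Together with Eq. (D1), this shows that the two groups of measurements are $\succeq_{0.01}\mathsf G_J(T,\lambda)$. Repeating the Gaussian experiment only multiplies $T$ by a constant. Amplification and Lemma 1 therefore prove Theorem 2. ∎

Corollary 1 follows by applying Theorem 2 to the conclusion of Theorem 1, with $N_U$ multiplied by a constant.

## Appendix E: Lower bounds

Suppose that a matrix $\sigma+\Delta$, with $\Delta$ random, is observed at precision $t$. The $\chi^2$ divergence from the observation of $\sigma$ is $\mathbb Ee^{t\operatorname{Tr}\Delta\Delta'}-1$, where $\Delta'$ is an independent copy. Now let $\Delta=\gamma(\psi-I_D/D)$, with $\psi$ a Haar-random pure state on a $D$-dimensional subspace. Then $\operatorname{Tr}\Delta\Delta'\le\gamma^2\operatorname{Tr}\psi\psi'$, and Eq. (B1) gives

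$$\chi^2\le(1-t\gamma^2/D)^{-1}-1\qquad\text{for }t\gamma^2<D.\tag{E1}$$

### 1. Proof of Corollary 2

We may assume that $d$ is large and $T\le d$. Let $\Pi_\pm$ be the spectral projectors of $P$. Consider the two families

$$\rho_\pm=\psi_\pm/2+\Pi_\mp/d,$$

where $\psi_\pm$ is a pure state in the range of $\Pi_\pm$. All these states have the same spectrum, and $\operatorname{Tr}(P\rho_\pm^2)=\pm(1/4-1/(2d))$. The protocol therefore distinguishes the families.

Conditions (2) and (3) hold with $J=\lceil2/\alpha\rceil$ and $\eta=1/4$. By Theorem 1, observing $\rho$ at precision $CT$ also distinguishes them, since the traces carry no information. For Haar-random $\psi_\pm$, Eq. (E1) bounds the divergence of either observation from that of $I/d$ by $(1-CT/(2d))^{-1}-1$. Hence $T=\Omega(d)$. ∎

### 2. Proof of Proposition 1

Fix a pure state $\phi$, and let $\gamma=d^{-1/12}$ and $T=\lceil Ld^{5/8}\rceil$, with $L$ a large constant. The task is to distinguish

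$$\rho_0=(1-\gamma)\phi+\gamma\frac{I-\phi}{d-1}\qquad\text{from}\qquad\rho_\psi=(1-\gamma)\phi+\gamma\psi,$$

where $\psi$ is an unknown pure state orthogonal to $\phi$.

The purities differ by at most $\gamma^2$, and $T'\lambda\gamma^4\to0$. The trace observation is therefore asymptotically uninformative. So is the matrix observation for Haar-random $\psi$, by Eq. (E1) and $T'\gamma^2=o(d)$.

In the Haar experiment, count the pairs of equal outcomes that lie in $B=\{b:d\langle b|U\phi U^\dagger|b\rangle\le\gamma\}$. Represent $U|\phi\rangle$ and $U|\psi\rangle$ by Gram–Schmidt applied to independent complex Gaussian vectors $g,g'$. With probability $1-o(1)$, the normalizations are $\sqrt d\,(1+O(d^{-1/3}))$ and the projection coefficient is $O(d^{-1/3})$.

The law of large numbers for $(g_b,g'_b)$ then gives, in probability,

$$\sum_{b\in B}p_b^2=(m_2+o(1))\frac{\gamma^3}d,\qquad\sum_{b\in B}p_b^3=O\!\left(\frac{\gamma^4}{d^2}\right).$$

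Here $m_2=\mathbb E(u+1)^2=7/3$ for $\rho_0$, and $m_2=\mathbb E(u+e)^2=10/3$ for $\rho_\psi$. The variable $u$ is uniform on $[0,1]$, and $e$ is an independent standard exponential.

Given such a $U$, the count has mean $(m_2/2+o(1))L^2$. Its variance is at most its mean plus $T^3\sum_{b\in B}p_b^3=o(1)$. Chebyshev's inequality separates the two cases when $L$ is large. ∎
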